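# A Sharp Comparison of Systematic and Random Scan Gibbs Sampling, with Applications to Dense Models at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs samplers are usually run in a fixed cyclic order, but most of their guarantees assume a random order. The two were long expected to converge at the same rate up to logarithmic factors. In general, the cyclic order can be slower by a factor of order $n^2$ for $n$ variables, and the known ways of avoiding this loss do not apply to dense models such as spin glasses and fully connected Boltzmann machines. This paper settles the comparison of relaxation times for these models: 1) We prove an inequality for products of orthogonal projections. It shows that any scan of any Gibbs sampler loses at most a factor $O(1+\rho^2\log^2 n)$, where $\rho$ is a *commutation defect* that allows interactions of opposite signs to cancel. 2) We show that $\rho=O(1)$ whenever the discrete Hessian of the energy is bounded in a spectral sense. This holds at every temperature, with arbitrary external fields and many-body interactions. 3) We extend the comparison to the asymptotic variance of each observable and to inexact updates. 4) We show that the factor $\log^2 n$ cannot be improved.

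## 1 Introduction

The Gibbs sampler (Geman and Geman, 1984) is a basic tool for inference in graphical models, energy-based models and Bayesian posteriors. It repeatedly redraws one variable from its conditional law. The *random scan*, or Glauber dynamics, picks the variable uniformly at random. The *systematic scan* passes through the variables in a fixed order. Implementations favor the systematic scan for its memory locality, while theory favors the random scan for its reversibility. In particular, fast convergence of the random scan is now known for many dense models (Eldan et al., 2022; Anari et al., 2024; Wang, 2026).

Diaconis (2013) and Levin and Peres (2017) asked whether the two scans agree up to logarithmic factors for natural classes of models. Roberts and Rosenthal (2015) and He et al. (2016) showed that some restriction on the model is necessary. Gaitonde and Mossel (2025) found the worst-case ratio of relaxation times, which is of order $n^2$, and noted that conditions under which the scans perform equally well remain elusive. To our knowledge, no comparison with a subpolynomial loss has appeared even for the Sherrington–Kirkpatrick (SK) model.

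**Contributions.** We give a condition under which the order of updates matters only logarithmically. It does not involve sparsity, monotonicity or high temperature. Let $t_S$ and $t_G$ be the relaxation times of the systematic scan and of Glauber dynamics, both counted in sweeps of $n$ updates. For every Gibbs sampler and every order, we show that

$$\tfrac14\, t_G\;\le\; t_S\;\le\; 32\,\big(1+2\rho\lceil\log_2 n\rceil\big)^2\,t_G ,$$

where $\rho$ is the commutation defect of Section 3.

We then prove that $\rho\le\beta+6\beta^2$ for every $\beta$-smooth energy. This class includes Ising and Potts models with bounded operator norm, mixed $p$-spin glasses and one-hidden-layer energies. For each fixed $\beta>0$, the worst-case value of $t_S/t_G$ over the class has order exactly $\log^2 n$.

Our results concern relaxation times and asymptotic variances. Passing to total variation from a worst-case start costs the usual factor $\log(1/\pi_{\min})$, which we do not remove.

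## 2 Background

### 2.1 Gibbs Samplers and Relaxation Times

Let $\pi$ be a probability measure, not a point mass, on $\Omega=\Omega_1\times\dots\times\Omega_n$, with $n\ge2$. Norms and inner products of functions are those of $L^2(\pi)$. Norms of matrices and operators are operator norms.

Updating variable $i$ corresponds to the orthogonal projection $P_if=\mathbb E_\pi[f\mid x_{-i}]$. We write

$$Q_i=I-P_i,\qquad L=\sum_{i=1}^n Q_i,\qquad T=P_n\cdots P_1 .$$

One random update is the operator $I-L/n$. One systematic sweep sends a density $f$ with respect to $\pi$ to $Tf$. The labeling of the variables is arbitrary, so statements about $T$ cover every order.

**Definition 1 (Relaxation Times).** Let $\gamma=\inf_f\langle f,Lf\rangle/\operatorname{Var}_\pi f$, and let $\|\cdot\|_0$ be the operator norm on mean-zero functions. Then

$$t_G=\frac1\gamma,\qquad t_S=\frac{1}{1-\|T\|_0^2}.$$

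The random scan has relaxation time $nt_G$ in single updates. A systematic sweep multiplies the $\chi^2$-divergence from $\pi$ by at most $1-1/t_S$. Testing with a function of one variable shows that $\gamma\le1$.

### 2.2 When does the scan order matter?

One line of work makes no assumption on $\pi$. Chlebicka et al. (2025) showed that a spectral gap for one scan gives a gap for all scans. Gaitonde and Mossel (2025) proved that $t_S=O(n^2)\,t_G$, with equality in order for the hard-core model on the complete graph. Kwon (2026) gives explicit constants in both directions and treats more general component-wise updates.

A second line uses the structure of $\pi$. Systematic scans mix rapidly under Dobrushin conditions (Dyer et al., 2008) and for monotone systems with spectral independence (Blanca and Zhang, 2023). The layerwise scan of a bipartite model is comparable to the random scan (Guo et al., 2018). Blanca and Rafid (2026) ask whether the conditions that give optimal mixing of Glauber dynamics do the same for the scan, and obtain results of this kind through approximate tensorization. For continuous targets, Goyal et al. (2025) give bounds with polynomial dependence on the dimension.

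The SK model is not sparse, monotone or bipartite, and its Dobrushin matrix has norm of order $\sqrt n$.

### 2.3 Products of Projections

Two earlier inequalities are closest to ours.

The first is the comparison of additive and multiplicative Schwarz methods (Oswald, 1994; Griebel and Oswald, 1995). It loses a factor of order $\|L\|^2\log^2 n$, where the logarithm comes from triangular truncation (Kwapień and Pełczyński, 1970). This does not help for Gibbs samplers, because $\|L\|=n$ already for independent variables.

The second is the detectability lemma (Aharonov et al., 2009; Anshu et al., 2016). It loses a factor of order $\Delta^2$ when each projection commutes with all but $\Delta$ of the others. In a dense model, $\Delta=n-1$.

## 3 Remarks on Commutation

The norm of $L$ is large because the ranges of the $Q_i$ have large intersections. On such an intersection the two projections commute, so we remove it before measuring their interaction. This splitting is familiar from spectral gap estimates for spin chains (Fannes et al., 1992).

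**Definition 2 (Commutation Defect).** Let $Q_1,\dots,Q_n$ be orthogonal projections on a real Hilbert space $\mathcal H$. Let $B_{ij}$ be the orthogonal projection onto $\operatorname{Ran}Q_i\cap\operatorname{Ran}Q_j$, and set

$$R_{ij}=Q_iQ_j-B_{ij}.$$

The commutation defect $\rho$ is the norm of the block operator $R=(R_{ij})$ on $\mathcal H^n$.

Note that $R_{ii}=0$ and $R_{ij}=Q_i(I-B_{ij})Q_j$, and that $\rho$ does not depend on the order. The block $R_{ij}$ has norm at most one, and it vanishes when $Q_i$ and $Q_j$ commute. Hence $\rho\le\Delta\le n-1$.

It is natural to try estimating the blocks one at a time. Let $f_j=P_j\cdots P_1f$ and $e_j=f_{j-1}-f_j$. Then $Q_if_i=0$, and for $j>i$,

$$Q_if_j=(I-B_{ij})Q_if_{j-1}-R_{ij}e_j .$$

Therefore $\|Q_iTf\|\le\sum_{j>i}\|R_{ij}\|\,\|e_j\|$. Since $\sum_j\|e_j\|^2=\|f\|^2-\|Tf\|^2$, this gives $t_S\le1+\|r\|^2t_G$, where $r$ is the scalar matrix with entries $\|R_{ij}\|$. This is a weighted form of the detectability lemma.

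The bound discards signs. In the SK model the couplings have size $n^{-1/2}$, so it loses a factor of order $n$. Keeping the signs is not straightforward, because each term $R_{ij}e_j$ is later multiplied by a different product of the projections $I-B_{ik}$. Our proof avoids these products.

## 4 Establishing the Comparison with the Commutation Defect

For the rest of the paper, set

$$m=\lceil\log_2 n\rceil,\qquad \mu=1+2\rho m .$$

**Theorem 1 (Comparison for Products of Projections).** For any orthogonal projections $Q_1,\dots,Q_n$ on a real Hilbert space,

$$\frac{1}{16\mu}\,L(\mu I+L)^{-1}\;\preceq\; I-T^*T\;\preceq\;4L .$$

The right inequality is the quantum union bound of Gao (2015). The left inequality is our main result.

We outline the argument here and give it in full in Appendix A. At time $j$ of the sweep, we smooth $f_j$ with the resolvent of $Q_1+\dots+Q_j$. The smoothed function determines the projection of one fixed vector onto an affine space, and these spaces increase with $j$. The projections therefore have orthogonal increments. In the equation that controls each increment, the operators $B_{ij}$ have a favorable sign. What remains is row $j$ of $R$ applied to a vector that changes with $j$. A dyadic decomposition bounds these terms together at a cost of $\rho m$, which the choice of $\mu$ absorbs.

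**Corollary 1 (Relaxation Times).** For every Gibbs sampler and every order,

$$t_G/4\le t_S\le32\mu^2\,t_G.$$

Moreover, $\|T^k\|_0^2\ge1-4k/t_G$ for every $k\ge1$.

Thus the number of sweeps needed to halve the $\chi^2$-divergence from every start lies between $t_G/8$ and $\lceil32\mu^2t_G\rceil$.

### 4.1 Individual Observables and Inexact Updates

At low temperature, $t_G$ may be exponentially large while particular observables are still estimated well. Theorem 1 is an operator inequality, so it applies to each observable separately.

Suppose $t_G<\infty$ and $f$ has mean zero. With one sample per sweep, the asymptotic variance of the systematic scan is

$$\sigma_S^2(f)=2\langle f,(I-T)^{-1}f\rangle-\|f\|^2.$$

For Glauber dynamics with each variable updated at rate one, it is $\sigma_G^2(f)=2\langle f,L^{-1}f\rangle$.

**Corollary 2 (Asymptotic Variances).** For every such $f$,

$$\sigma_S^2(f)\le32\mu^2\sigma_G^2(f)+64\mu\operatorname{Var}_\pi f.$$

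The proof also tolerates inexact updates, such as lazy Metropolis steps. Let $K_j$ be a reversible, positive semidefinite kernel that changes only variable $j$. Suppose it has spectral gap at least $\alpha>0$ under each conditional law. In operator terms, $\alpha Q_j\preceq I-K_j\preceq Q_j$.

**Corollary 3 (Inexact Updates).** For such kernels,

$$\frac1{1-\|K_n\cdots K_1\|_0^2}\le\Big(64\mu^2+\frac{16}{\alpha}\Big)t_G .$$

The cost of the fixed order and the cost of inexactness therefore add. The three corollaries are proved in Appendix B.

## 5 Smooth Energies

We now bound the defect for dense models. Let each $\Omega_i$ be finite, and let $\pi\propto e^{H}$ with $H:\Omega\to\mathbb R$. Write $x^{i\leftarrow s}$ for $x$ with its $i$-th entry replaced by $s$.

For $x,y,z\in\Omega$, the *discrete Hessian* $D^2H(x;y,z)$ is the $n\times n$ matrix with zero diagonal and off-diagonal entries

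$$D^2H(x;y,z)_{ij}=H(x^{i\leftarrow y_i,\;j\leftarrow z_j})-H(x^{i\leftarrow y_i})-H(x^{j\leftarrow z_j})+H(x).$$

Let $\omega_{ij}(x)$ be the largest absolute value of this entry over all choices of $x_i,x_j,y_i,z_j$, with the other entries of $x$ fixed. It is symmetric in $i$ and $j$.

**Definition 3 (Smooth Energy).** $H$ is $\beta$-smooth if, for all $x,y,z$ and $i$,

$$\|D^2H(x;y,z)\|\le\beta\qquad\text{and}\qquad\sum_{j\ne i}\omega_{ij}(x)^2\le\beta^2 .$$

External fields $\sum_i h_i(x_i)$ do not affect either condition. For spins in $\{\pm1\}$, the second condition follows from the first, because $\omega_{ij}(x)=|D^2H(x;-x,-x)_{ij}|$. Up to normalization, the definition is then the smoothness condition of Anari et al. (2024). They prove fast mixing of Glauber dynamics when $\beta$ is small. Here $\beta$ is arbitrary.

**Theorem 2 (Comparison at Every Temperature).** If $H$ is $\beta$-smooth, then $\rho\le\beta+6\beta^2$. Consequently, for every order,

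$$\tfrac14\,t_G\le t_S\le32\big(1+2(\beta+6\beta^2)\lceil\log_2n\rceil\big)^2\,t_G .$$

The proof, in Appendix C, expands $R_{ij}$ on each two-variable face. The first-order terms assemble into the discrete Hessian with their signs intact. The remainders are quadratic and can be summed in absolute value. Related two-spin estimates are used by Wang (2026) to bound $t_G$ itself at high temperature.

**Lemma 1 (Examples).** The following hold with arbitrary external fields.

1. *Pairwise models.* Let the spins lie in the unit ball of a Euclidean space, and let $H=\sum_{i<j}J_{ij}\langle x_i,x_j\rangle$, where $J$ is symmetric with zero diagonal. Then $H$ is $4\|J\|$-smooth.
2. *Mixed $p$-spin glasses.* On $\{\pm1\}^n$, let $H=\sum_{p\ge2}b_p\,n^{-(p-1)/2}\sum_{|S|=p}g_S\prod_{i\in S}x_i$, where the $g_S$ are independent standard Gaussians. Put $b^2=\sum_pb_p^2$. Then $H$ is $80b$-smooth with probability at least $1-e^{-n}$.
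3. *One-hidden-layer energies.* On $\{\pm1\}^n$, let $H=\sum_k\varphi_k((Wx)_k)$, where the second, third and fourth derivatives of each $\varphi_k$ are bounded by one in absolute value. Then $H$ is $8(\|W\|+\|W\|^2)^2$-smooth.

The first class contains Boltzmann machines, Hopfield networks and Potts models with any number of colors. The third contains the visible marginal of a restricted Boltzmann machine and logistic regression posteriors over binary weights. See Appendix D for the proof.

For a mixed $p$-spin glass at any fixed temperature, it follows that with high probability all $n!$ orders satisfy $t_G/4\le t_S=O(\log^2n)\,t_G$.

Any estimate of $t_G$ now transfers to the scan. For instance, a recent preprint (OpenAI, 2026) shows that $t_G=O(1)$ with probability tending to one for the zero-field SK model at each inverse temperature $b_2<1$. Given that result, every systematic scan has $t_S=O(\log^2n)$ throughout the high-temperature phase. The general comparison gives only $O(n^2)$.

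### 5.1 Sharpness

The exponent of $\rho$ in Corollary 1 cannot be lowered, since $\rho<n$ always and $t_S/t_G$ can have order $n^2$. The logarithm is also necessary, even for weak pairwise interactions.

**Theorem 3.** There is a universal $c>0$ with the following property. For each $\beta\in(0,1]$ and all sufficiently large $n$, there is a $\beta$-smooth Ising model on $n$ spins and an order such that

$$t_G\le2\qquad\text{and}\qquad t_S\ge c\,\beta^2\log^2n .$$

The construction, in Appendix E, embeds the classical Hilbert matrix example for triangular truncation in a spin system. Oswald (1994) showed that a logarithm is likewise unavoidable for successive over-relaxation.

## 6 Summary

We compared a product of orthogonal projections with their sum, at a cost governed by the commutation defect. We bounded this defect by a constant for every smooth energy. As a result, systematic and random scans of these models have the same relaxation time up to a factor of order $\log^2n$, at every temperature and in every order, and this factor is optimal. The comparison extends to individual observables and to inexact updates. We have not proved an analogue for relative entropy, which would give better bounds from worst-case starts.

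# Appendix

## A Proof of Theorem 1

Superscripts in parentheses denote components of a vector in a direct sum. The first lemma is the Rademacher–Menshov dyadic argument, in the form we need.

**Lemma 2.** Let $x_0=0,x_1,\dots,x_{n-1}\in\mathcal H^n$. Suppose that $\sum_l\|x_{b_l}-x_{a_l}\|^2\le M^2$ for every family of disjoint intervals $(a_l,b_l]$. Then

$$\Big(\sum_{j=1}^n\|x_{j-1}^{(j)}\|^2\Big)^{1/2}\le mM.$$

*Proof.* For $0\le t<n$, put $[t]_k=2^k\lfloor t/2^k\rfloor$. Then $[t]_0=t$ and $[t]_m=0$, so

$$x_t=\sum_{k=0}^{m-1}\big(x_{[t]_k}-x_{[t]_{k+1}}\big).$$

Fix $k$. Each nonzero difference at this level has the form $x_{a+2^k}-x_a$, where $a$ is a multiple of $2^{k+1}$. The intervals $(a,a+2^k]$ are disjoint. Different values of $t$ select different components, so

$$\sum_{t=0}^{n-1}\big\|\big(x_{[t]_k}-x_{[t]_{k+1}}\big)^{(t+1)}\big\|^2\le\sum_a\|x_{a+2^k}-x_a\|^2\le M^2.$$

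The triangle inequality over the $m$ levels gives the claim. ∎

The next lemma applies to any path that moves once in each subspace, in order.

**Lemma 3.** Let $f=f_0,f_1,\dots,f_n\in\mathcal H$ satisfy $e_j:=f_{j-1}-f_j\in\operatorname{Ran}Q_j$ for all $j$. Put

$$E^2=\sum_j\|e_j\|^2,\qquad Y^2=\sum_j\|Q_jf_{j-1}\|^2.$$

Then

$$\Big(\frac1\mu\big\langle f,L(\mu I+L)^{-1}f\big\rangle\Big)^{1/2}\le\frac{4\mu E+2Y}{\mu+1}.$$

*Proof.* For $0\le j\le n$, define

$$A_j=\mu I+\sum_{i\le j}Q_i,\qquad u_j=A_j^{-1}f_j,\qquad\Phi_j=\langle f_j,u_j\rangle .$$

*Step 1: nested affine spaces.* We use least-norm decompositions, as is standard for subspace correction methods (Xu and Zikatanov, 2002). Index the components of $\mathcal H^{n+1}$ by $0,\dots,n$, and define

$$\mathcal Sy=\sqrt\mu\,y^{(0)}+\sum_{i=1}^nQ_iy^{(i)},\qquad \mathcal V_j=\{y:\ \mathcal Sy=f,\ \ y^{(i)}=0\text{ for }i>j\}.$$

These are closed affine spaces with $\mathcal V_0\subseteq\dots\subseteq\mathcal V_n$. Set

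$$z_j=(\sqrt\mu\,u_j,\,Q_1u_j,\dots,Q_ju_j,\,0,\dots,0),\qquad \varepsilon_j=(0,e_1,\dots,e_j,0,\dots,0),$$

and let $y_j=z_j+\varepsilon_j$. We have $\mathcal Sz_j=A_ju_j=f_j$ and $\mathcal S\varepsilon_j=f-f_j$, so $y_j\in\mathcal V_j$. Also $\|z_j\|^2=\Phi_j$.

Let $d$ be a difference of two points of $\mathcal V_j$. Then $\langle z_j,d\rangle=\langle u_j,\mathcal Sd\rangle=0$. Moreover, $\langle\varepsilon_n-\varepsilon_j,d\rangle=0$, because the supports are disjoint. Hence $y_j-\varepsilon_n$ is orthogonal to $d$. This shows that $y_j$ is the point of $\mathcal V_j$ nearest to $\varepsilon_n$. Its squared distance from $\varepsilon_n$ is

$$N_j=\Phi_j+\sum_{i>j}\|e_i\|^2 .$$

For $a\le b$ we have $y_a\in\mathcal V_b$, so the Pythagorean theorem gives

$$\|y_b-y_a\|^2=N_a-N_b. \tag{1}$$

Put $V=\|y_n-y_0\|$.

*Step 2: one increment.* Let $\xi_j=Q_ju_{j-1}$. Since $\Phi_j=\max_u\{2\langle f_j,u\rangle-\langle u,A_ju\rangle\}$, the choice $u=u_{j-1}$ gives

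$$\Phi_j\ge\Phi_{j-1}-2\langle e_j,\xi_j\rangle-\|\xi_j\|^2 .$$

Thus $N_{j-1}-N_j\le\|e_j+\xi_j\|^2$. Summing over $j$ and using (1),

$$V\le E+\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}. \tag{2}$$

Now apply $Q_j$ to the equation $A_{j-1}u_{j-1}=f_{j-1}$. We use $Q_jQ_i=B_{ji}+R_{ji}$, together with $B_{ji}=B_{ji}Q_j$ and $R_{ji}=R_{ji}Q_i$. The result is

$$\Big(\mu I+\sum_{i<j}B_{ji}\Big)\xi_j=Q_jf_{j-1}-s_j,\qquad s_j:=\sum_{i<j}R_{ji}Q_iu_{j-1}.$$

Each $B_{ji}$ is positive semidefinite, so

$$\mu\|\xi_j\|\le\|Q_jf_{j-1}\|+\|s_j\|. \tag{3}$$

*Step 3: the defect terms.* Let $x_t=R\,(z_t^{(1)},\dots,z_t^{(n)})$. Then $x_0=0$ and $s_j=x_{j-1}^{(j)}$. Since $z_t=y_t-\varepsilon_t$,

$$\|x_b-x_a\|\le\rho\big(\|y_b-y_a\|+\|\varepsilon_b-\varepsilon_a\|\big).$$

Over disjoint intervals, the squares $\|y_b-y_a\|^2$ sum to at most $V^2$ by (1). The squares $\|\varepsilon_b-\varepsilon_a\|^2$ sum to at most $E^2$. Lemma 2 therefore applies with $M=\rho(V+E)$, and

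$$\Big(\sum_j\|s_j\|^2\Big)^{1/2}\le\rho m\,(V+E). \tag{4}$$

Combining (2), (3) and (4) gives $\mu(V+E)\le2\mu E+Y+\rho m(V+E)$. Since $\mu-\rho m=(\mu+1)/2$,

$$V+E\le\frac{4\mu E+2Y}{\mu+1}. \tag{5}$$

*Step 4: conclusion.* Let $u=A_n^{-1}f$ and $y_*=(\sqrt\mu\,u,Q_1u,\dots,Q_nu)$. As in Step 1, $y_*$ is the point of $\mathcal V_n$ nearest to the origin, and $\|y_*\|^2=\langle f,A_n^{-1}f\rangle$. The point $y_0=(f/\sqrt\mu,0,\dots,0)$ lies in $\mathcal V_n$, so

$$\|y_0-y_*\|^2=\|y_0\|^2-\|y_*\|^2=\frac1\mu\big\langle f,L(\mu I+L)^{-1}f\big\rangle .$$

Projection onto $\mathcal V_n$ is a contraction, so $\|y_n-y_*\|\le\|\varepsilon_n\|=E$. Therefore $\|y_0-y_*\|\le V+E$, and (5) finishes the proof. ∎

*Proof of Theorem 1.* Take $f_j=P_jf_{j-1}$. Then $e_j=Q_jf_{j-1}$, and

$$Y^2=E^2=\|f\|^2-\|Tf\|^2.$$

The right side of Lemma 3 is at most $4E$. This proves the left inequality.

For completeness we prove the right inequality. Let $d_j=f-f_j$. Then $d_j=P_jd_{j-1}+Q_jf$ is an orthogonal sum, so

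$$\|d_j\|^2=\|d_{j-1}\|^2-\|Q_jd_{j-1}\|^2+\|Q_jf\|^2.$$

Summing from $d_0=0$ gives $\sum_j\|Q_jd_{j-1}\|^2\le\langle f,Lf\rangle$. Since $e_j=Q_jf-Q_jd_{j-1}$, we obtain $E\le2\langle f,Lf\rangle^{1/2}$. ∎

## B Proofs of Corollaries 1, 2 and 3

All operators below preserve the space of mean-zero functions, and we work on that space. There $L\succeq\gamma I$, and $\gamma\le1\le\mu$. Hence

$$L(\mu I+L)^{-1}\succeq\frac{\gamma}{\mu+\gamma}I\succeq\frac\gamma{2\mu}I. \tag{6}$$

*Proof of Corollary 1.* Theorem 1 and (6) give $1-\|T\|_0^2\ge\gamma/(32\mu^2)$.

Next, apply the right inequality of Theorem 1 to the list $Q_1,\dots,Q_n$ repeated $k$ times. This gives $\|T^kf\|^2\ge\|f\|^2-4k\langle f,Lf\rangle$, so $\|T^k\|_0^2\ge1-4k\gamma$. The case $k=1$ gives $t_S\ge t_G/4$. ∎

*Proof of Corollary 2.* Let $g=(I-T)^{-1}f$ and $G=(16\mu)^{-1}L(\mu I+L)^{-1}$. Since $Tg=g-f$, Theorem 1 gives

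$$\sigma_S^2(f)=2\langle f,g\rangle-\|f\|^2=\|g\|^2-\|Tg\|^2\ge\langle g,Gg\rangle .$$

By Cauchy–Schwarz,

$$\sigma_S^2(f)\le2\langle f,g\rangle\le2\langle f,G^{-1}f\rangle^{1/2}\sigma_S(f).$$

Thus $\sigma_S^2(f)\le4\langle f,G^{-1}f\rangle=64\mu\big(\|f\|^2+\mu\langle f,L^{-1}f\rangle\big)$, as claimed. ∎

*Proof of Corollary 3.* Put $D_j=I-K_j$ and $f_j=K_jf_{j-1}$. Since $0\preceq D_j\preceq Q_j$, the increment $e_j=D_jf_{j-1}$ lies in $\operatorname{Ran}Q_j$, and $D_j^2\preceq D_j$. Therefore

$$\|f_{j-1}\|^2-\|f_j\|^2\ge\langle f_{j-1},D_jf_{j-1}\rangle\ge\max\big\{\|e_j\|^2,\ \alpha\|Q_jf_{j-1}\|^2\big\}.$$

With $\delta=\|f\|^2-\|f_n\|^2$, we get $E^2\le\delta$ and $Y^2\le\delta/\alpha$. Lemma 3 and (6) now give

$$\frac{\gamma}{2\mu^2}\|f\|^2\le\Big(4E+\frac{2Y}\mu\Big)^2\le\Big(32+\frac8{\alpha\mu^2}\Big)\delta .$$

Rearranging proves the corollary. ∎

## C Proof of Theorem 2

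*Proof.* Since $R_{ji}=Q_jR_{ji}Q_i$, it suffices to bound $\sum_{i\ne j}\langle v_j,R_{ji}u_i\rangle$ for $u_i,v_i\in\operatorname{Ran}Q_i$ with $\sum_i\|u_i\|^2=\sum_i\|v_i\|^2=1$.

*Step 1: the first-order term.* Draw $X\sim\pi$. Given $X$, draw $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ independently, with $Y_i$ and $Z_i$ distributed as $\pi(\cdot\mid X_{-i})$. Put $U_i=u_i(X^{i\leftarrow Y_i})$ and $V_j=v_j(X^{j\leftarrow Z_j})$, and define

$$\Lambda_{ij}=\mathbb E\big[D^2H(X;Y,Z)_{ij}\,U_iV_j\big].$$

Each $X^{i\leftarrow Y_i}$ and each $X^{j\leftarrow Z_j}$ has law $\pi$, so $\mathbb E|U|^2=\mathbb E|V|^2=1$. By smoothness,

$$\Big|\sum_{i\ne j}\Lambda_{ij}\Big|\le\beta\,\mathbb E\big[|U||V|\big]\le\beta. \tag{7}$$

*Step 2: reduction to one face.* Fix $i\ne j$. The operators $Q_i$ and $Q_j$, and hence $B_{ij}$, act separately on each face obtained by fixing the other $n-2$ variables.

Condition on one such face. Let $p(s,t)$ be the conditional law of $(x_i,x_j)$, with marginals $p_1$ and $p_2$. Write $u,v,\omega,\Lambda$ for the conditional versions of $u_i,v_j,\omega_{ij},\Lambda_{ij}$. Then $\mathbb E_p[u\mid t]=0$ and $\mathbb E_p[v\mid s]=0$.

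On the face, $I-B_{ij}$ is the orthogonal projection $\Pi$ onto the additive functions $a(s)+b(t)$. The conditional version of $\langle v_j,R_{ji}u_i\rangle$ is therefore $\langle v,\Pi u\rangle_p$. We claim that

$$\big|\langle v,\Pi u\rangle_p+\Lambda\big|\le6\omega^2\|u\|_p\|v\|_p , \tag{8}$$

where the norms are those of $L^2(p)$.

By Cauchy–Schwarz, the left side is always at most $(1+\omega)\|u\|_p\|v\|_p$. This proves (8) when $\omega\ge1/2$. Assume from now on that $\omega\le1/2$.

Define $k$ and $w$ by

$$1+k(s,t)=e^{w(s,t)}=\frac{p(s,t)}{p_1(s)p_2(t)}=\frac{\sum_{s',t'}p(s,t)p(s',t')}{\sum_{s',t'}p(s,t')p(s',t)}.$$

Corresponding terms of the two sums have ratio in $[e^{-\omega},e^\omega]$. Hence

$$|w|\le\omega,\qquad|k|\le1.3\,\omega\le0.65,\qquad|k-w|\le0.6\,\omega^2. \tag{9}$$

*Step 3: expanding the projection.* Let $\mathcal A(a,b)=a(s)+b(t)$, defined on pairs of mean-zero functions in $L^2(p_1)\oplus L^2(p_2)$. Then

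$$\mathcal A^*\mathcal A=\begin{pmatrix}I&C\\C^*&I\end{pmatrix},\qquad(Cb)(s)=\sum_tk(s,t)\,b(t)\,p_2(t),$$

and $\|C\|\le\max|k|<1$. On mean-zero functions, $\Pi=\mathcal A(\mathcal A^*\mathcal A)^{-1}\mathcal A^*$.

We have $\mathcal A^*u=(\phi,0)$ and $\mathcal A^*v=(0,\psi)$, where $\phi=\mathbb E_p[u\mid s]$ and $\psi=\mathbb E_p[v\mid t]$. Inverting the block matrix gives

$$\langle v,\Pi u\rangle_p=-\langle\psi,C^*(I-CC^*)^{-1}\phi\rangle .$$

By (9), $\|C\|^3/(1-\|C\|^2)\le2\omega^2$. Therefore

$$\big|\langle v,\Pi u\rangle_p+\langle\psi,C^*\phi\rangle\big|\le2\omega^2\|u\|_p\|v\|_p. \tag{10}$$

*Step 4: matching the first-order term.* Write $(s,t,s',t')$ for the values of $(X_i,X_j,Y_i,Z_j)$. Their joint law on the face is

$$p(s,t)\,\frac{p(s',t)}{p_2(t)}\,\frac{p(s,t')}{p_1(s)}=\big(1+k(s,t)\big)\,p(s',t)\,p(s,t').$$

Given $(s,t)$, the variables $u(s',t)$ and $v(s,t')$ are independent and centered. The Hessian entry equals

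$$w(s',t')-w(s',t)-w(s,t')+w(s,t).$$

Only its first term involves both $s'$ and $t'$, so the other three contribute zero to $\Lambda$. Put $F=p(s',t)\,u(s',t)\,p(s,t')\,v(s,t')$. Summing over all four arguments,

$$\Lambda=\sum\big(1+k(s,t)\big)\,w(s',t')\,F,\qquad\langle\psi,C^*\phi\rangle=\sum k(s',t')\,F .$$

By (9), the coefficients of $F$ in the two sums differ by at most $2\omega^2$. Also $\sum|F|\le\|u\|_p\|v\|_p$. Together with (10), this proves (8).

*Step 5: summing the remainders.* The right side of (8) is at most $3\omega^2(\|u\|_p^2+\|v\|_p^2)$. We average over faces, noting that $\omega_{ij}$ is constant on each face, and sum over pairs:

$$\sum_{i\ne j}\big|\langle v_j,R_{ji}u_i\rangle+\Lambda_{ij}\big|\le3\sum_{i\ne j}\mathbb E_\pi\big[\omega_{ij}^2\,(u_i^2+v_j^2)\big]\le6\beta^2 .$$

With (7), this gives $\rho\le\beta+6\beta^2$. The comparison follows from Corollary 1. ∎

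## D Proof of Lemma 1

*Pairwise models.* Here $D^2H(x;y,z)_{ij}=J_{ij}\langle y_i-x_i,z_j-x_j\rangle$. For unit vectors $a,a'\in\mathbb R^n$, the corresponding bilinear form equals $\langle U,(J\otimes I)V\rangle$, where $U_i=a_i(y_i-x_i)$ and $V_j=a'_j(z_j-x_j)$. Both $U$ and $V$ have norm at most $2$, which gives the first condition. The second follows from $\omega_{ij}\le4|J_{ij}|$ and $\sum_jJ_{ij}^2\le\|J\|^2$. ∎

*Mixed $p$-spin glasses.* Since $H$ is multilinear,

$$D^2H(x;y,z)_{ij}=(y_i-x_i)(z_j-x_j)\,\partial_i\partial_jH(x).$$

It suffices to show that $\|\nabla^2H(x)\|\le20b$ for all $x$. For fixed $x$ and unit vectors $a,a'$, the variable $a^\top\nabla^2H(x)a'$ is a centered Gaussian. By Cauchy–Schwarz, its variance is at most

$$\sum_pb_p^2\,n^{-(p-1)}\,p(p-1)\binom{n-2}{p-2}\le\frac1n\sum_pb_p^2\,\frac{p(p-1)}{(p-2)!}\le\frac{6b^2}n .$$

Take a $1/4$-net of the unit sphere with at most $9^n$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. A union bound over $x,a,a'$ bounds the failure probability by $2\cdot162^ne^{-100n/12}\le e^{-n}$. ∎

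*One-hidden-layer energies.* Fix a unit $k$, and put $u=(Wx)_k$. We have

$$|\varphi_k''(u+s+t)-\varphi_k''(u+s)-\varphi_k''(u+t)+\varphi_k''(u)|\le|st|.$$

Integrate over $s$ from $0$ to $a$ and over $t$ from $0$ to $a'$. The second difference of $\varphi_k$ at $u$, with steps $a$ and $a'$, then equals

$$aa'\varphi_k''(u)+a'\eta_k(a)+a\,\eta_k(a')+\text{error}.$$

Here $\eta_k(a)=\int_0^a(\varphi_k''(u+s)-\varphi_k''(u))\,ds$ satisfies $|\eta_k(a)|\le a^2/2$, and the error is at most $a^2a'^2/4$ in absolute value.

The relevant steps are the entries of the matrices $A_{ki}=W_{ki}(y_i-x_i)$ and $A'_{kj}=W_{kj}(z_j-x_j)$. Both have norm at most $\tau=2\|W\|$. Their entrywise squares have norm at most $\tau^2$, and a matrix dominated entrywise by a nonnegative matrix has no larger norm.

Summing over $k$ therefore gives a matrix of norm at most $\tau^2+\tau^3+\tau^4/4=4(\|W\|+\|W\|^2)^2$. Deleting its diagonal at most doubles the norm. ∎

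## E Proof of Theorem 3

We use the following theorem of Eldan et al. (2022). If $\pi(x)\propto\exp(\frac12x^\top Jx+h^\top x)$ on $\{\pm1\}^n$ with $0\preceq J\prec I$, then $\gamma\ge1-\|J\|$ for every $h$.

*Proof.* Below, $C$ denotes universal constants. It is enough to treat $n=N^2$ with $N=2d$. For other $n$, append independent uniform spins. This does not change $\|J\|$ or the test function constructed below.

*The model.* Let $\Gamma$ be the $d\times d$ matrix with entries $1/(k-l)$ off the diagonal and zeros on it. Hilbert's inequality gives $\|\Gamma\|\le4$. Define the symmetric $N\times N$ matrix

$$K=\frac\beta{16}\,\Gamma\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

It satisfies $\|K\|\le\beta/4$, and it couples only odd indices with even ones. Let $K^\triangle$ be its strictly lower triangular part. Testing the lower triangular part of $\Gamma$ on the constant vector gives

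$$\|K^\triangle\|\ge\frac\beta{16}\sum_{k=1}^{d-1}\frac{d-k}{kd}\ge\frac\beta{16}(\ln d-1). \tag{11}$$

Split the spins into $N$ consecutive groups of size $N$. Let $S_k$ be the sum of the spins in group $k$, divided by $\sqrt N$, and put $H=\frac12S^\top KS$. The coupling matrix $J$ has zero diagonal and norm $\|K\|\le\beta/4$. By Lemma 1, $H$ is $\beta$-smooth.

Adding $I/4$ to $J$ does not change $\pi$. The cited theorem therefore gives $t_G\le2$, under every external field. In particular, $\operatorname{Var}\langle a,S\rangle\le2|a|^2$ under every linear tilt of $\pi$. Since $\mathbb E_\pi S=0$, integrating the second derivative of the log-moment generating function gives

$$\mathbb E_\pi e^{\langle a,S\rangle}\le e^{|a|^2}.$$

The rows of $K$ have norm at most $1/4$. Hence the fields $h_k=(KS)_k$ satisfy $\mathbb Eh_k^2\le1/8$ and $\mathbb Eh_k^6\le C$.

*One sweep.* The spins in a group are conditionally independent given the other groups. The product of their updates is therefore the conditional expectation $\mathcal P_k$ given the other groups, and $T=\mathcal P_N\cdots\mathcal P_1$. We have $\mathcal P_kS_k=\sqrt N\tanh(h_k/\sqrt N)$. Since $|\tanh t-t|\le|t|^3/3$,

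$$\|\mathcal P_kS_k-h_k\|\le C/N,\qquad\|(I-\mathcal P_k)S_k\|\le1. \tag{12}$$

Choose a unit vector $\theta\in\mathbb R^N$ with $|K^\triangle\theta|=\|K^\triangle\|$. Let $\mathbf e_k$ be the standard basis vectors, and define

$$a^0=(I-K^\triangle)\theta,\qquad a^k=a^{k-1}-\theta_k(I-K)\mathbf e_k .$$

The $k$-th entry of $a^{k-1}$ is $\theta_k$. By (12),

$$\big\|\mathcal P_k\langle a^{k-1},S\rangle-\langle a^k,S\rangle\big\|\le C|\theta_k|/N .$$

Take $f=\langle a^0,S\rangle$ and $g_k=\mathcal P_k\cdots\mathcal P_1f$. Each $\mathcal P_k$ is a contraction, and $\sum_k|\theta_k|\le\sqrt N$. Thus $\|g_k-\langle a^k,S\rangle\|\le C/\sqrt N$ for all $k$. It follows that

$$\|f\|^2-\|Tf\|^2=\sum_{k=1}^N\|(I-\mathcal P_k)g_{k-1}\|^2\le\sum_{k=1}^N\Big(|\theta_k|+\frac C{\sqrt N}\Big)^2\le(1+C)^2. \tag{13}$$

*The variance.* Given the even groups, the spins in the odd groups are independent. Hence

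$$\operatorname{Var}f\ge\sum_{k\text{ odd}}(a_k^0)^2\,\mathbb E\big[1-\tanh^2(h_k/\sqrt N)\big]\ge\frac12\sum_{k\text{ odd}}(a^0_k)^2 .$$

The same bound holds with the parities exchanged. For large $d$, we conclude that

$$\|f\|^2=\operatorname{Var}f\ge\tfrac14|a^0|^2\ge\tfrac14\big(\|K^\triangle\|-1\big)^2 .$$

Since $f$ has mean zero, $t_S\ge\|f\|^2/(\|f\|^2-\|Tf\|^2)$. By (11) and (13), $t_S\ge c\,\beta^2\log^2n$ for all sufficiently large $n$. ∎
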